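\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{mathptmx}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{A short proof of monotone convergence of Newton-like iteration for a nonlinear eigen-problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $Ax+F(x)=\lambda x$, where $A$ is an irreducible Stieltjes matrix, $\lambda$ exceeds the smallest eigenvalue of $A$, and $F$ acts entrywise by $C^2$ functions with $f_i''>0$ on $(0,\infty)$ and with $f_i(t)/t$ tending to $0$ at the origin and to $\infty$ at infinity. P.-C. Guo proved that Newton's iteration with a Jacobian frozen over several steps, started at a large multiple of the positive eigenvector of $A$, decreases to the positive solution. We give a short, self-contained proof of this theorem. Each step is handled by two applications of one mean value inequality. No prior information on the Jacobian at the solution, no comparison of inverse matrices and no Taylor remainder is needed.

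\vspace{2mm} \noindent \textbf{Keywords}: eigen-problem, Stieltjes matrix, Z-matrix, Newton-like method, monotone convergence
\end{abstract}

\section{Introduction}
We begin with notation. Inequalities between vectors are read entry by entry, so $x>y$ means that $x_i>y_i$ for every $i$. A \emph{Z-matrix} is a real square matrix with no positive entry off the diagonal, and a \emph{Stieltjes matrix} is a symmetric positive definite Z-matrix.

This note concerns positive solutions of
\begin{equation}\label{eq0}
Ax+F(x)=\lambda x,\qquad F(x)=(f_1(x_1),\dots,f_n(x_n))^T,
\end{equation}
where $A$ is an irreducible Stieltjes matrix of order $n$. Throughout, each $f_i$ satisfies
\begin{equation}\label{hyp}
f_i\in C^2[0,\infty),\quad f_i''>0 \text{ on } (0,\infty),\quad
\lim_{t\to0}\frac{f_i(t)}{t}=0,\quad \lim_{t\to\infty}\frac{f_i(t)}{t}=\infty .
\end{equation}
The standard example, with $f_i(t)$ a positive multiple of $t^3$, comes from finite differences for the Gross--Pitaevskii equation.

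Choi, Koltracht and McKenna \cite{choi2001} showed that \eqref{eq0} has exactly one positive solution $q$ when $\lambda$ exceeds the smallest eigenvalue of $A$. With Savytska they proved monotone convergence of Newton's method \cite{choi2002}. P.-C. Guo \cite[Theorem 3.1]{guo2022} extended this to the method in which each Jacobian is kept for several steps, following work on Riccati equations \cite{guo2013,lin2008}. That proof starts from the fact, taken from \cite{choi2001,choi2002}, that the Jacobian at $q$ is an irreducible Stieltjes matrix. It analyzes the exact Newton step by Taylor's formula, and then treats the frozen step by comparing it with the exact one. A further comparison of inverse matrices gives the limit.

Monotone iteration for convex maps goes back to Baluev \cite{baluev}, and its general theory is due to Ortega and Rheinboldt \cite{or1967}, \cite[Chapter 13]{or1970}. There the nonnegativity of the matrices that multiply the residual is a hypothesis, to be checked separately for each problem. As in \cite{guo2022}, this is often done by studying the Jacobian at the solution first and comparing the other matrices with it; see also \cite{poloni}.

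Our proof needs no such preparation. If $x>q$ is the current iterate, $r>0$ its residual and $M$ the frozen Jacobian, the mean value theorem gives
\[
M(x-q)>r>0 .
\]
Since $M$ is a Z-matrix and $x-q>0$, this line alone shows that the step exists and lands strictly between $q$ and $x$. The same mean value inequality then shows that the next residual is positive. The ingredients are known: the use of convexity is that of \cite{or1967,or1970}, and the idea of testing a Jacobian on the error vector appears in the analysis of the exact Newton method for Riccati equations by C.-H. Guo and Laub \cite{guolaub}. What we add is to apply this test directly to the frozen matrix. The induction then carries no statement about matrices, and exact and frozen steps need not be distinguished.

Section 2 describes the iteration and the inequality. Section 3 proves the theorem and, for completeness, the existence and uniqueness of $q$. Section 4 gives a small example, and Section 5 concludes.

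\section{Newton-like methods}
For $x,z\geq0$, denote the residual and the Jacobian of \eqref{eq0} by
\[
\G(x)=Ax+F(x)-\lambda x,\qquad
\G'_z=A-\lambda I+\operatorname{diag}\bigl(f_1'(z_1),\dots,f_n'(z_n)\bigr).
\]
The matrix $\G'_z$ agrees with $A$ off the diagonal, so it is a Z-matrix.

\medskip\noindent\textbf{The modified Newton method.}
Choose $x_{0,0}$ and arbitrary integers $n_k\geq1$. For $k=0,1,2,\dots$, put
\begin{equation}\label{iter}
\begin{aligned}
x_{k,s}&=x_{k,s-1}-(\G'_{x_{k,0}})^{-1}\G(x_{k,s-1}),\qquad s=1,\dots,n_k,\\
x_{k+1,0}&=x_{k,n_k}.
\end{aligned}
\end{equation}
We abbreviate $x_{k,0}$ to $x_k$. Newton's method is the case $n_k\equiv1$.

\medskip
The inequality on which the analysis rests is
\begin{equation}\label{key}
\G'_z(x-u)>\G(x)-\G(u)\qquad\text{whenever } 0\leq u<x\leq z .
\end{equation}
Indeed, by the mean value theorem the $i$th entry of the left side minus the right side is $\bigl(f_i'(z_i)-f_i'(\xi_i)\bigr)(x_i-u_i)$ for some $\xi_i\in(u_i,x_i)$. This is positive because $f_i'$ is strictly increasing.

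\section{Convergence Analysis}
We need one textbook fact about Z-matrices (see \cite{berman}), and we include its proof.

\begin{lemma}\label{lemZ}
Let $M$ be a Z-matrix with $Mv>0$ for some $v>0$. Then $M$ is nonsingular, and $Mu>0$ implies $u>0$.
\end{lemma}

\begin{proof}
Given $u$, let $t=\min_j u_j/v_j$, attained at $j=i$. The vector $u-tv$ is nonnegative and its $i$th entry is zero. As $M$ is a Z-matrix, $(M(u-tv))_i\leq0$, that is, $(Mu)_i\leq t(Mv)_i$. If $Mu>0$, then $t>0$ and $u\geq tv>0$. If $Mu=0$, then $t\geq0$ and $u\geq0$. The same holds for $-u$, so $u=0$.
\end{proof}

The next lemma covers every step of \eqref{iter}, whether or not the Jacobian has just been updated.

\begin{lemma}\label{lemstep}
Assume \eqref{hyp}. Let $0\leq w<x\leq z$ and $\G(w)\leq0<\G(x)$. Then $\G'_z$ is nonsingular, and $y=x-(\G'_z)^{-1}\G(x)$ satisfies
\[
w<y<x\qquad\text{and}\qquad \G(y)>0 .
\]
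\end{lemma}

\begin{proof}
Put $M=\G'_z$. Inequality \eqref{key} with $u=w$ gives
\[
M(x-w)>\G(x)>0 ,
\]
so Lemma \ref{lemZ} applies with $v=x-w$, and $y$ is defined. We have $M(x-y)=\G(x)>0$ and $M(y-w)=M(x-w)-\G(x)>0$, hence $w<y<x$ by Lemma \ref{lemZ}. Now \eqref{key} with $u=y$ gives $\G(y)>\G(x)-M(x-y)=0$.
\end{proof}

We can now prove the main theorem of \cite{guo2022}.

\begin{theorem}\label{thm}
Let $A$ be an irreducible Stieltjes matrix, with smallest eigenvalue $\mu$ and corresponding eigenvector $p>0$, and assume \eqref{hyp}. Let $\lambda>\mu$, and let $q$ be the unique positive solution of \eqref{eq0}. Suppose that $x_{0,0}=\beta p>q$ and
\begin{equation}\label{start}
\min_{1\leq i\leq n}\frac{f_i(\beta p_i)}{\beta p_i}>\lambda-\mu .
\end{equation}
Then, for any integers $n_k\geq1$, the iteration \eqref{iter} is well defined,
\begin{equation}\label{chain}
q<x_{k+1}=x_{k,n_k}<\dots<x_{k,1}<x_{k,0}=x_k\qquad(k\geq0),
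\end{equation}
and $x_k\to q$ and $\G(x_k)\to0$ as $k\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{start}, $\G(x_{0,0})=F(\beta p)-(\lambda-\mu)\beta p>0$. If $q<x_{k,s-1}\leq x_k$ and $\G(x_{k,s-1})>0$, then Lemma \ref{lemstep}, with $(w,x,z)=(q,x_{k,s-1},x_k)$, shows that $x_{k,s}$ is defined, that $q<x_{k,s}<x_{k,s-1}$, and that $\G(x_{k,s})>0$. Induction over the successive steps gives \eqref{chain}.

Hence $x_k$ and $x_{k,1}$ decrease to a common limit $x_*\geq q$. By continuity,
\[
\G(x_*)=\lim_{k\to\infty}\G(x_k)=\lim_{k\to\infty}\G'_{x_k}(x_k-x_{k,1})=\G'_{x_*}(x_*-x_*)=0 .
\]
Thus $x_*$ is a positive solution of \eqref{eq0}, and so $x_*=q$.
\end{proof}

This completes the proof of the theorem as stated in \cite{guo2022}. Its statement takes the existence and uniqueness of $q$ from \cite{choi2001}. Under \eqref{hyp} even this need not be quoted: existence follows from the proof just given, and uniqueness from the classical scaling argument (compare \cite{kras}).

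\begin{proposition}\label{prop}
Let $A$, $\mu$ and $p$ be as in Theorem \ref{thm}, assume \eqref{hyp}, and let $\lambda>\mu$. Then \eqref{eq0} has exactly one positive solution $q$. Moreover, $q<\beta p$ for every $\beta>0$ satisfying \eqref{start}.
\end{proposition}

\begin{proof}
Take any $\beta>0$ satisfying \eqref{start}; one exists because $f_i(t)/t\to\infty$ as $t\to\infty$. Since $f_i(t)/t\to0$ as $t\to0$, there is $\varepsilon\in(0,\beta)$ with $\G(\varepsilon p)=F(\varepsilon p)-(\lambda-\mu)\varepsilon p\leq0$. Up to the final identification $x_*=q$, the proof of Theorem \ref{thm} uses only that $0<q<\beta p$ and $\G(q)\leq0$. With $\varepsilon p$ in place of $q$, it yields a solution $x_*$ with $\varepsilon p\leq x_*<\beta p$.

Let $u$ and $v$ be positive solutions, and suppose that $t=\max_j u_j/v_j=u_i/v_i$ exceeds $1$. Then $tv-u\geq0$ has $i$th entry zero, and $A-\lambda I$ is a Z-matrix, so
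\[
0\geq\bigl((A-\lambda I)(tv-u)\bigr)_i=f_i(tv_i)-tf_i(v_i).
\]
The right side is positive, because $f_i$ is strictly convex and $f_i(0)=0$. This contradiction shows that $u\leq v$. Exchanging $u$ and $v$ gives $u=v$.
\end{proof}

\section{Numerical Example}
Timings for the method are reported in \cite{guo2022}. Here we only illustrate Lemma \ref{lemstep} in exact arithmetic. Let
\[
A=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad f_1(t)=f_2(t)=t^3,\qquad\lambda=2 .
\]
Then $\mu=1$, $p=q=(1,1)^T$, $\G(tp)=(t^3-t)p$ and $\G'_{tp}\,p=(3t^2-1)p$. The value $\beta=2$ satisfies \eqref{start}. With $n_0=2$ and $M=\G'_{2p}$, the two steps are as follows.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c|c|c|c|c|}\hline
s & x_{0,s} & M(x_{0,s}-q) & \G(x_{0,s}) & x_{0,s+1}\\ \hline
0 & 2p & 11p & 6p & \frac{16}{11}p\\ \hline
1 & \frac{16}{11}p & 5p & \frac{2160}{1331}p & \frac{19136}{14641}p\\ \hline
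\end{array}
\]
Both rows show the inequality $M(x-q)>\G(x)>0$. The lemma also applies with $w=p/2$, as in Proposition \ref{prop}, although the Jacobian is singular at the point $p/\sqrt3$ between $w$ and $x_{0,0}$. So the lemma does not require the Jacobian to be invertible throughout that order interval.

\section{Conclusions}
The monotone convergence theorem of \cite{guo2022} follows from inequality \eqref{key} and the sign argument of Lemma \ref{lemZ}. The proofs use nothing about $A$ except that it is a Z-matrix with $Ap=\mu p$ for some $p>0$ and $\mu<\lambda$. They use the second derivatives only to know that each $f_i'$ is continuous and strictly increasing on $[0,\infty)$. Theorem \ref{thm} and Proposition \ref{prop} therefore remain true under these weaker assumptions, together with the two limits in \eqref{hyp}.

\end{document}
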